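# Near-optimal independent sampling for sparse approximation in arbitrary finite dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cardenas, Dexter, Moraga and Adcock gave a sampling measure for learning sparse approximations by ℓ¹-minimization. Their sample complexity depends on a coherence integral and on the Riesz constants of the dictionary, and its optimality was left open. We consider the question: *which sampling measures permit accurate and stable recovery, and from how many samples?* We answer it, up to logarithmic factors, for independent importance-weighted samples, guarantees that hold uniformly over the target, and a fixed stability constant. The dictionary may be any finite family, including an ill-conditioned or linearly dependent one. A near-optimal measure is given by a convex program, the square-root LASSO attains the bound for scalar- and Hilbert-valued functions, and the converse holds for every decoder. No Riesz constants appear in either direction. For multilinear Legendre polynomials, the earlier measure is suboptimal by a factor exponential in the dimension. We also treat an arbitrary norm on a finite-dimensional space in place of ℓ¹. There the losses in sample size and accuracy are polylogarithmic and independent of the dimension of the space.**

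## I. Introduction

Fix a probability space $(D,\mathcal D,\rho)$, a separable complex Hilbert space $\mathbb V$, and a finite-dimensional subspace $\mathbb V_0$ with orthogonal projection $\mathcal P$. A function $f\in L^2_\rho(D;\mathbb V)$ is observed through
$$v_i=f(y_i)+e_i\in\mathbb V_0,\qquad i=1,\dots,m .$$
As in [1], [2], the points $y_i\sim\mu_i$ are independent, and the weight $w:D\to(0,\infty)$ is determined by $\frac1m\sum_i d\mu_i=d\rho/w$. We write $\|\cdot\|$ for the $L^2_\rho$-norm and $\|g\|_{\rm disc}^2=\frac1m\sum_iw(y_i)\|g(y_i)\|_{\mathbb V}^2$. The constants $C,c_0,c_1$ and those implied by $\lesssim$ are absolute.

Let $\Phi=\{\phi_1,\dots,\phi_n\}\subset L^2_\rho(D)$ be arbitrary, with span $P$. Put $p_c=\sum_jc_j\phi_j$ and
$$\|p\|_X=\min\{\|c\|_1:p_c=p\},\qquad \mathcal F_r=\{p\in P:\|p\|\le1,\ r\|p\|_X\le1\}.$$
After discarding a null set, point evaluation is well defined on $P$. We study the inequality
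$$\|p\|\le r\|p\|_X+\tau\|p\|_{\rm disc}\qquad\text{for all }p\in P,\tag{$S_{r,\tau}$}$$
where $r>0$ measures accuracy and $\tau\ge1$ measures stability.

Every uniform recovery guarantee with an ℓ¹ error term needs this inequality. Suppose a decoder recovers each $p\in P$, under each noise vector $e$, with error at most $r\|p\|_X+\tau\|e\|_{\rm disc}$. It maps zero data to zero, so taking $e_i=-p(y_i)$ gives $(S_{r,\tau})$.

## II. Main Results

**Case (i): the ℓ¹-norm.** We use the decoder of [1]:
$$\hat f=p_{\hat c},\qquad \hat c\in\operatorname*{argmin}_{z\in\mathbb V_0^n}\ \lambda\|z\|_1+\|p_z-v\|_{\rm disc},\tag{1}$$
where $\|z\|_1=\sum_j\|z_j\|_{\mathbb V}$. In the spirit of [3], call an index set $S$ *$r$-compatible* if $8r\|z_S\|_1\le\|p_z\|+r\|z\|_1$ for all $z\in\mathbb C^n$. The empty set always qualifies. If $\Phi$ has lower Riesz bound $a$, meaning $\|p_z\|^2\ge a\|z\|_2^2$, then all sets of size $s$ qualify for $r=\frac18\sqrt{a/s}$. The following reduction is of a standard type.

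**Lemma 2.1 (Recovery):** Suppose $(S_{r,\tau})$ holds and $\lambda=r/(2\tau)$. For all $f$, $e$, $c\in\mathbb V^n$ and $r$-compatible $S$,
$$\|f-\hat f\|\le\|f-\mathcal Pf\|+\|f-p_c\|+8r\|c_{S^c}\|_1+16\tau\big(\|f-p_c\|_{\rm disc}+\|e\|_{\rm disc}\big).$$

It remains to decide when $(S_{r,\tau})$ holds. An *intensity* is a function $K:D\to(0,\infty)$ with $1\le N:=\int K\,d\rho<\infty$. *Sampling from $K$* means drawing i.i.d. points from $K\rho/N$, so that $w=N/K$. For a linear functional $u$ on $P$, let $\|u\|_H$ and $\|u\|_{X^*}$ be the norms dual to $\|\cdot\|$ and $\|\cdot\|_X$.

**Definition.** Let $0<\gamma\le1$. An intensity $K$ is *$(r,\gamma)$-admissible* if every $f\in\mathcal F_r$ with $\|f\|=1$ has the following property. There are a function $h$ and a measurable family of functionals $k_y$ on $P$ such that, with $\psi_j(y)=h(y)\phi_j(y)-k_y(\phi_j)$,
$$\|h\|\le1,\qquad \operatorname{Re}\int hf\,d\rho\ge\gamma,\qquad\int\frac{\|k_y\|_H^2}{K}\,d\rho\le1,\tag{2}$$
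$$|\psi_j|\le rK\ \text{ a.e.},\qquad\int\frac{|\psi_j|^2}{K}\,d\rho\le r^2\qquad(j=1,\dots,n).\tag{3}$$

These conditions are jointly convex in $(h,k,K)$ and persist when $K$ increases. Hence
$$N_*(r,\gamma)=\inf\Big\{\int K\,d\rho:\ K\text{ is }(r,\gamma)\text{-admissible}\Big\}$$
is the value of a deterministic convex program.

**Theorem 2.2 (Optimal sampling; arbitrary dictionary):** Let $0<\alpha<1$.

(a) If $K$ is $(r,\gamma)$-admissible, then sampling from $K$ gives $(S_{r,C/\gamma})$ with probability at least $1-\alpha$, provided
$$m\gtrsim\gamma^{-6}N\big(\log(2n)\log^2(2N/\gamma)+\log(2/\alpha)\big).$$

(b) If independent points $y_i\sim\mu_i$ give $(S_{r,\tau})$ with probability at least $1/2$, then $K=m/w$ is $(2r,\frac1{12\tau})$-admissible. In particular, $m\ge N_*(2r,\frac1{12\tau})$.

Thus, for fixed $\tau$, a near-minimizer of the program together with (1) matches every independent scheme with every decoder. The losses are the displayed logarithms and absolute constants in the error bound.

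The functional $k_y$ accounts for correlations within the dictionary. Setting $k_y=0$ leads to coherence-based sampling [1], [4], [5]. Setting $\psi_j=0$ leads to the Christoffel sampling used for least squares [6]. Part (b) shows that a combination of these two mechanisms explains every successful scheme. The results for ℓ¹-minimization in [1], [2], [4], [5], [7], [8] are sufficient conditions, and the converses in [9], [10] concern particular ensembles.

One admissible intensity is explicit, and for it we can save a logarithm. Let $K_r(y)=\sup_{p\in\mathcal F_r}|p(y)|^2$, a generalized Christoffel function in the spirit of [11].

**Theorem 2.3 (An explicit measure):** Every intensity $K\ge K_r$ is $(r,1)$-admissible. Let $s=1$, or let $1\le s\le n$ be such that $\Phi$ has lower Riesz bound $a\ge r^2s$. Sampling from $K$ gives $(S_{r,C})$ with probability at least $1-\alpha$, provided
$$m\gtrsim N\big(\log(en/s)\log(2N)+\log(2/\alpha)\big).$$

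For comparison, let $a,b$ be the Riesz bounds and $\theta^2=\int\max_j|\phi_j|^2d\rho$. Theorem 2.2 of [1] requires
$$m\gtrsim(b/a)(\theta^2s/a)\log(n)\log^2\big((b/a)\theta^2s/a\big).$$
Adcock, Brugiapaglia and Gupta [8], building on [7], remove $b/a$ for bounded Riesz systems. Burstein, Iosevich and Krause [12] prove the restricted isometry property for flat orthogonal matrices from $O(s\log(2s)\log(en/s))$ rows. This matches the Walsh lower bound of [9] in the range where that bound applies.

Since $K_r\le r^{-2}\max_j|\phi_j|^2$, Theorem 2.3 with $r=\frac18\sqrt{a/s}$ requires at most
$$m\gtrsim(\theta^2s/a)\big(\log(en/s)\log(2\theta^2s/a)+\log(2/\alpha)\big).$$
So the logarithms of [12] suffice for recovery in every Riesz dictionary. The gain from optimizing the measure can be far larger.

**Proposition 2.4 (Legendre polynomials):** Let $\rho$ be uniform on $[-1,1]^d$, and let $\Phi$ consist of the $2^d$ tensor products of $1$ and $\sqrt3\,y$. Fix $r\le1/2$. For large $d$, drawing $\lceil1.252^d\rceil$ points from $\prod_l\frac{1+3y_l^2}2\,d\rho$ gives $(S_{r,C})$ with probability at least $1/2$. For any fixed $\tau$ and large $d$, obtaining $(S_{r,\tau})$ with this probability takes more than $1.298^d$ points from the measure $\theta^{-2}\max_j|\phi_j|^2d\rho$ of [1], [2]. It takes more than $1.642^d$ Monte Carlo points.

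**Case (ii): an arbitrary norm.** Now let $P\subset L^2_\rho(D)$ be any finite-dimensional space and $\|\cdot\|_X$ any norm on it, for example a weighted ℓ¹, group or nuclear norm. The inequality $(S_{r,\tau})$ is still necessary for recovery. It is also sufficient: by the triangle inequality, minimizing $r\|z\|_X+\tau\|z-v\|_{\rm disc}$ over $P$ recovers $p$ with error at most $2r\|p\|_X+2\tau\|e\|_{\rm disc}$.

For $N\in\mathbb N$, call $(w,N)$ *$(r,\gamma)$-good* if every $f\in\mathcal F_r$ with $\|f\|=1$ admits an $h$ with $\|h\|\le1$, $\operatorname{Re}\int hf\,d\rho\ge\gamma$ and
$$\mathbb E\sup_{p\in\mathcal F_r}\Big|\frac1N\sum_{i=1}^N\varepsilon_iw(y_i)h(y_i)p(y_i)\Big|\le\frac{c_0\gamma}{\log(2N/\gamma)}.\tag{4}$$
Here $y_i\sim\rho/w$ are i.i.d., the $\varepsilon_i$ are independent random signs, and $c_0$ is sufficiently small. The multiplier $h$ is chosen before the points are drawn, and the process in (4) is linear in $p$.

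**Theorem 2.5 (Optimal sampling; arbitrary norm):** Draw $m$ i.i.d. points from $\rho/w$.

(a) If $(w,N)$ is $(r,\gamma)$-good and $m\gtrsim\gamma^{-6}N\log(2N/(\gamma\alpha))$, then $(S_{r,C/\gamma})$ holds with probability at least $1-\alpha$.

(b) If $(S_{r,\tau})$ holds with probability at least $1/2$, then $(w,N)$ is $(Cr\Lambda^3,\frac1{4\tau})$-good for some $N\lesssim\tau^2\Lambda^6m$, where $\Lambda=\log(3m\tau)$.

## III. Proofs

Given an intensity $K$, put $\nu=K\rho$ and $\ell_y(p)=p(y)/\sqrt{K(y)}$, so that $\int|\ell_y(p)|^2d\nu=\|p\|^2$. Write $\|u\|_*=\sup_{p\in\mathcal F_r}|u(p)|$.

By the Hahn–Banach theorem, a functional dominated by a sum of two seminorms is a sum of two functionals, one dominated by each. In particular,
$$u=u'+u'',\qquad\|u'\|_{X^*}\le r\|u\|_*,\qquad\|u''\|_H\le\|u\|_*.\tag{5}$$
We make all such splittings measurable by choosing the one of least Euclidean norm.

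### A. Proof of Lemma 2.1

For $z\in\mathbb V_0^n$, apply $(S_{r,\tau})$ and compatibility to $z^G=(\langle z_j,G\rangle)_j$, where $G$ is a standard complex Gaussian vector in $\mathbb V_0$. We have
$$\mathbb E|z^G_j|=\tfrac{\sqrt\pi}2\|z_j\|_{\mathbb V},\qquad\tfrac{\sqrt\pi}2\|p_z\|\le\mathbb E\|p_{z^G}\|\le\|p_z\|,\qquad\mathbb E\|p_{z^G}\|_{\rm disc}\le\|p_z\|_{\rm disc}.$$
Taking expectations gives
$$\|p_z\|\le A:=r\|z\|_1+2\tau\|p_z\|_{\rm disc},\qquad 8r\|z_S\|_1\le2\|p_z\|+r\|z\|_1\le3A.$$
Take $z=\hat c-\mathcal Pc$ and $E=\|v-p_{\mathcal Pc}\|_{\rm disc}\le\|f-p_c\|_{\rm disc}+\|e\|_{\rm disc}$. Minimality gives $\lambda\|\hat c\|_1+\|p_z\|_{\rm disc}\le\lambda\|\mathcal Pc\|_1+2E$. Also,
$$\|\hat c\|_1-\|\mathcal Pc\|_1\ge\|z\|_1-2\|z_S\|_1-2\|c_{S^c}\|_1.$$
Hence $A\le\frac34A+2r\|c_{S^c}\|_1+4\tau E$. The identity $f-\hat f=(f-\mathcal Pf)+\mathcal P(f-p_c)-p_z$ completes the proof. ∎

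### B. The converses

The idea is to take the first-order Hoeffding projection of a random dual certificate.

Let $K=m/w$, so that $\nu=\sum_i\mu_i$ and $\|p\|^2_{\rm disc}=\sum_i|\ell_{y_i}(p)|^2$. Let $\Omega$ be the event $(S_{r,\tau})$. Fix $f\in\mathcal F_{2r}$ with $\|f\|=1$, and put $f^*=\langle\cdot,f\rangle$. On $\Omega$ we have $|f^*(p)|\le r\|p\|_X+\tau\|p\|_{\rm disc}$. Hahn–Banach therefore gives random $u$ and $z\in\mathbb C^m$, both zero off $\Omega$, with
$$F:=\sum_iz_i\ell_{y_i}=1_\Omega f^*-u,\qquad\|u\|_{X^*}\le r,\qquad\|z\|_2\le\tau.$$
Set $h_i(y_i)=\mathbb E[z_i\mid y_i]$. Since $|u(f)|\le\frac12 1_\Omega$,
$$\sum_i\mathbb E|h_i|^2\le\tau^2,\qquad\operatorname{Re}\sum_i\mathbb E[h_i\ell_{y_i}(f)]\ge\tfrac14.\tag{6}$$

Let $\mathbb E_i$ integrate over $y_i$ alone, and let $\Delta_iY=\mathbb E[Y\mid y_i]-\mathbb EY$. For Hilbert-valued $Y$, orthogonality gives $\sum_i\mathbb E\|\Delta_iY\|^2\le\mathbb E\|Y\|^2$. By Cauchy–Schwarz, any functions $g_i\in L^2(\mu_i)$ satisfy
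$$\Big\|\sum_i\int g_i\ell_y\,d\mu_i\Big\|_H^2\le\sum_i\int|g_i|^2d\mu_i.$$
Consequently $V=\sum_i\mathbb E_i[z_i\ell_{y_i}]$ has $\mathbb E\|V\|_H^2\le\tau^2$, and $\sum_i\|\mathbb E[h_i\ell_{y_i}]\|_H^2\le\tau^2$. We have $\Delta_i\mathbb E_l=\Delta_i$ for $l\ne i$, and $\Delta_i\mathbb E_i=0$. It follows that
$$h_i\ell_{y_i}=\Delta_iF+W_i,\qquad W_i:=\mathbb E[h_i\ell_{y_i}]-\Delta_iV,\qquad\sum_i\mathbb E\|W_i\|_H^2\le4\tau^2.\tag{7}$$

*Proof of Theorem 2.2(b).* Put $\kappa_i=W_i+(\Delta_i1_\Omega)f^*$. Then $h_i\ell_{y_i}=\kappa_i-\Delta_iu$, and all three terms are functions of $y_i$. Since $|u(\phi_j)|\le r$,
$$\sum_i\mathbb E\|\kappa_i\|_H^2\le9\tau^2,\qquad|\Delta_iu(\phi_j)|\le2r,\qquad\sum_i\mathbb E|\Delta_iu(\phi_j)|^2\le r^2.$$
The densities $\pi_i=d\mu_i/d\nu$ sum to one. Define
$$h=\frac{\sqrt K}{3\tau}\sum_i\pi_ih_i,\qquad k_y=\frac{K(y)}{3\tau}\sum_i\pi_i(y)\kappa_i(y).$$
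Then $\psi_j=-\frac K{3\tau}\sum_i\pi_i\Delta_iu(\phi_j)$. Jensen's inequality gives $\int\|\sum_i\pi_iY_i\|^2d\nu\le\sum_i\int\|Y_i\|^2d\mu_i$. Together with (6) and the preceding bounds, this yields (2) and (3) with $\gamma=1/(12\tau)$. ∎

*Proof of Theorem 2.5(b).* For a general norm the projection cannot be bounded coordinatewise. We adapt the polynomial method behind the logarithmic bound on $K$-convexity constants; see [13, Ch. 2]. Let $\mathcal B=\{p:r\|p\|_X\le1,\ \tau\|p\|\le1\}$ and $\|u\|_\circ=\sup_{p\in\mathcal B}|u(p)|$. For random $Y$, put $[Y]=(\mathbb E\|Y\|_\circ^2)^{1/2}$. Note that $\|F\|_\circ\le2$.

Choose $p\in\mathcal B$, depending only on $y_i$, with $|\ell_{y_i}(p)|=\|\ell_{y_i}\|_\circ$. Then
$$\|z_i\ell_{y_i}\|_\circ\le2+\tau\Big(\sum_{l\ne i}|\ell_{y_l}(p)|^2\Big)^{1/2}.$$
By independence the last term has mean square at most one, so $[z_i\ell_{y_i}]\le3$.

Consider $T_\zeta=\prod_l(\zeta I+(1-\zeta)\mathbb E_l)$. For $\zeta\in[0,1]$ it is an averaging operator, so $[T_\zeta F]\le2$. For complex $|\zeta|\le1$, the factors with $l\ne i$ act on $z_i\ell_{y_i}$ only through the scalar $z_i$. They are $L^2$-contractions for each fixed $y_i$, and the remaining factor has norm at most $3$. Thus $[T_\zeta F]\le9m$ on the unit disc.

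All Taylor coefficients of $\zeta\mapsto T_\zeta F$ therefore have norm at most $9m$. Truncating at degree $\lceil\log_2(9m)\rceil$ gives a polynomial bounded by $3$ on $[0,\frac12]$, with linear coefficient $\sum_i\Delta_iF$. Markov's polynomial inequality, applied after composing with a norming functional, gives $[\sum_i\Delta_iF]\lesssim\Lambda^2$.

The $\Delta_iF$ are independent and centered. Symmetrization and (7) give $[\sum_i\varepsilon_ih_i(y_i)\ell_{y_i}]\lesssim\Lambda^2$. Since the points are i.i.d., averaging over cyclic shifts gives the same bound for
$$Y=\sum_i\varepsilon_i\tilde h(y_i)\ell_{y_i},\qquad\tilde h=\frac1m\sum_ih_i.$$
By (6), $h=\tilde h\sqrt K/\tau$ satisfies $\|h\|\le1$ and $\operatorname{Re}\int hf\,d\rho\ge1/(4\tau)$.

Split $Y=Y'+Y''$ with $\|Y'\|_{X^*}\le r\|Y\|_\circ$ and $\|Y''\|_H\le\tau\|Y\|_\circ$. For $N=tm$ with $t\in\mathbb N$, the process in (4) has the law of an average of $t$ independent, randomly signed copies of $Y/\tau$. Use the triangle inequality for the first parts and orthogonality for the second. The expected supremum over $\mathcal F_{r'}$ is then
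$$\lesssim\tau^{-1}\big(r/r'+\tau/\sqrt t\big)\Lambda^2.$$
Take $r'=Cr\Lambda^3$ and $t=\lceil C^2\tau^2\Lambda^6\rceil$. Since $\log(8N\tau)\lesssim\Lambda+\log C$, condition (4) holds for large $C$. Finally $\mathcal F_{r'}\subset\mathcal F_{2r}$, so every required $f$ is covered. ∎

### C. From one function to all functions

The multiplier $h$ depends on $f$, while a function violating $(S_{r,\tau})$ depends on the sample. We overcome this by replacing $h$, level by level, with its conditional mean given a few of its values. Decomposition by amplitude is used in [7], [14]. Carrying one potential across all levels and counting the accumulated records is the strategy of [12]. Our truncation and contraction step follows the small-ball method; see [10].

Let $\delta=c_1\gamma$ with $c_1\le1/8$ sufficiently small. Put $\eta_k=2^{-k}/\delta$ and $L=\lceil\log_2(\sqrt N/\delta^2)\rceil$, so $L\lesssim\log(2N/\gamma)$ once $c_1$ is fixed. A *profile* for $f$ is a family of disjointly supported functions $h_1,\dots,h_L$, with $h_k$ taking values in $\eta_k\{0,\pm1,\pm\mathrm i\}$, such that
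$$\sum_k\int|h_k|^2d\nu\le1,\qquad\operatorname{Re}\sum_k\int h_k\ell_y(f)\,d\nu\ge\gamma/8.$$
Suppose $\|f\|=1$ and
$$\int|\tilde h|^2d\nu\le1,\qquad\int_{|\tilde h|\le1/\delta}|\tilde h\,\ell_y(f)|\,d\nu\ge\gamma/2.\tag{8}$$
Then $f$ has a profile with $\sum_k|h_k|\le|\tilde h|$. Indeed, support $h_k$ on $\{\eta_k<|\tilde h|\le2\eta_k\}$ and choose the best of the four phases at each point. The set $\{|\tilde h|\le\eta_L\}$ contributes at most $\delta$ to the second integral in (8), and rounding loses at most a factor $2\sqrt2$.

For $tN\in\mathbb N$, draw $tN$ points from $K$ and put $\nu_t=t^{-1}\sum_i\delta_{y_i}$. Define
$$Z_t(g)=\int g\,\ell_y\,d(\nu_t-\nu),\qquad R_t(g)=\mathbb E\Big\|\frac1t\sum_i\varepsilon_ig(y_i)\ell_{y_i}\Big\|_*.$$

**Proposition 3.1:** Let $t_0N$ and $m=tN$ be integers, with $t_0\ge1$ and
$$t\ge\delta^{-4}t_0L+\delta^{-6}\log(2/\alpha).\tag{9}$$
Let $\Psi\ge\|\cdot\|_*$ be a convex function of at most quadratic growth on the dual of $P$. Suppose every $f\in\mathcal F_r$ with $\|f\|=1$ has a profile satisfying
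$$\sum_kR_t(h_k)\le\delta,\qquad\Psi(0)+\sum_k\sup_u\mathbb E\big[\Psi(u+Z_{t_0}(h_k))-\Psi(u)\big]\le\delta.\tag{10}$$
Then $m$ samples from $K$ give $(S_{r,1/\delta})$ with probability at least $1-\alpha$.

*Proof.* Implied constants in this proof do not depend on $c_1$. Let $\mathcal F'$ be a countable dense subset of $\{f\in\mathcal F_r:\|f\|=1\}$. It suffices to show that $\|f\|_{\rm disc}\ge\delta$ on $\mathcal F'$, since the inequality is trivial when $\|p\|<r\|p\|_X$.

Suppose this fails with probability greater than $\alpha$. Condition the sample on failure, and let $f$ be the first offending element of $\mathcal F'$. Let $(h_k)$ be its profile and $q(y)=\ell_y(f)$. Thus $\int|q|^2d\nu_t<\delta^2$. Except in Step 2, expectations refer to this conditioned law.

*Step 1: conditional means.* For each $k$, draw an auxiliary sample of $t_0N$ points from $K$, independently of everything else. Label these points by their values under $h_k$. Let $\mathcal G_k$ be generated by the first $k$ labelled samples, and set
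$$g_k=\mathbb E[h_k\mid\mathcal G_k].$$
This is a countable mixture, so it is defined pointwise. We have
$$|g_k|\le\eta_k,\qquad\mathbb E\sum_k\int|g_k|^2d\nu\le\mathbb E\sum_k\eta_k\int|g_k|\,d\nu\le1.\tag{11}$$

Let $d_k$ be $Z_{t_0}(h_k)$ computed from the $k$th auxiliary sample. Its empirical part is $\mathcal G_k$-measurable, so
$$\mathbb E[d_k\mid\mathcal G_k]-d_k=\int(h_k-g_k)\ell_y\,d\nu.$$
Put $M_k=\sum_{l\le k}\mathbb E[d_l\mid\mathcal G_l]$. By Jensen, $\mathbb E\Psi(M_k)\le\mathbb E\Psi(M_{k-1}+d_k)$. The $k$th auxiliary points are independent of $(f,\mathcal G_{k-1})$. Telescoping and (10) therefore give $\mathbb E\|M_L\|_*\le\delta$. The same independence gives $\mathbb Ed_k(f)=0$. Hence
$$\gamma/8\le\delta+\mathbb E\operatorname{Re}\sum_k\int g_kq\,d\nu.\tag{12}$$

*Step 2: a fixed multiplier.* Fix a deterministic $g$ with $|g|\le\eta_k$. For $p\in\mathcal F'$, let
$$J_{g,p}(y)=\min\big\{(\operatorname{Re}g(y)\ell_y(p))_+,\ \eta_k|g(y)|/\delta\big\}.$$
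This is a 1-Lipschitz function of $\operatorname{Re}g(y)\ell_y(p)$ that vanishes at zero. For an unconditioned sample, symmetrization and contraction [15, Ch. 11] give $\mathbb E\sup_p\int J_{g,p}\,d(\nu-\nu_t)\le2R_t(g)$.

We use Talagrand's inequality in the following form [15, Thm. 12.5]. For a countable class with $0\le J\le B$ and $\|J\|_{L^2(\nu)}\le\sigma$, the supremum $Z=\sup\int J\,d(\nu-\nu_t)$ satisfies $Z\lesssim\mathbb EZ+\sigma\sqrt{x/t}+Bx/t$ with probability at least $1-e^{-x}$. Combining it with Chernoff's bound, we obtain, with probability at least $1-2e^{-x}$,
$$\sup_p\int J_{g,p}\,d(\nu-\nu_t)\le C\Big(R_t(g)+\frac{\eta_k}\delta\|g\|_{L^2(\nu)}\sqrt{\frac xt}+\frac{\eta_k^2x}{\delta t}\Big),\tag{13}$$
$$\int|g|\,d\nu_t\le2\int|g|\,d\nu+\frac{\eta_kx}t.\tag{14}$$
Let $U_k(g)$ be the least $x\ge0$ for which both hold. Then $e^{U_k(g)/2}$ has mean at most $3$ before conditioning, and at most $3/\alpha$ afterwards.

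*Step 3: counting labels.* Given the auxiliary locations, $g_k$ is determined by a string $\omega$ of $kt_0N$ labels. Write $|\omega|$ for its number of nonzero labels, and give it weight $(\delta^2/(4N))^{|\omega|}$. The total weight of all strings is $(1+\delta^2/N)^{kt_0N}\le e^{k\delta^2t_0}$. The locations are independent of the original sample. Summing over strings, $U_k:=U_k(g_k)$ therefore satisfies
$$\mathbb E\Big[e^{U_k/2}\big(\delta^2/(4N)\big)^{|\omega|}\Big]\le(3/\alpha)e^{k\delta^2t_0}.$$
By Jensen's inequality,
$$\mathbb EU_k\lesssim\log(2/\alpha)+k\delta^2t_0+L\,\mathbb E|\omega|,\qquad\mathbb E|\omega|=t_0\sum_{l\le k}\eta_l^{-2}\,\mathbb E\int|h_l|^2d\nu.$$
Since $\sum_{k\ge l}\eta_k^2\le\frac43\eta_l^2$, condition (9) gives
$$\frac1t\sum_k\eta_k^2\,\mathbb EU_k\lesssim\frac{\delta^{-2}\log(2/\alpha)+t_0L}t\le\delta^4.\tag{15}$$

*Step 4: summing the levels.* Write $J_k=J_{g_k,f}$. Pointwise, $\operatorname{Re}(g_kq)\le J_k+\eta_k|q|1_{\{\eta_k<\delta|q|\}}$, and the last terms sum to at most $2\delta|q|^2$.

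By convexity of $R_t$ and (10), $\mathbb E\sum_kR_t(g_k)\le\delta$. Sum (13) with $g=g_k$ and $x=U_k$. Cauchy–Schwarz, (11) and (15) give $\mathbb E\sum_k\int J_k\,d(\nu-\nu_t)\lesssim\delta$.

Finally, let $G=\sum_k|g_k|$. Then
$$G^2\le2\sum_k|g_k|\sum_{l\ge k}|g_l|\le4\sum_k\eta_k|g_k|.$$
By (11), (14) and (15), $\mathbb E\int G^2d\nu_t\lesssim1$. Since $\sum_kJ_k\le G|q|$ and $\int|q|^2d\nu_t<\delta^2$, we get $\mathbb E\sum_k\int J_k\,d\nu_t\lesssim\delta$.

Inserting these three bounds in (12) gives $\gamma\lesssim\delta=c_1\gamma$. This is a contradiction for small $c_1$. ∎

### D. The upper bounds

Below, $t_0$ is rounded up so that $t_0N$ is an integer. This at most doubles it.

*Proof of Theorem 2.2(a).* Take $h,k_y$ from the definition and put $\tilde h=h/\sqrt K$. Since $f\in\mathcal F_r$, (3) gives $|\tilde h\ell_y(f)|\le1+\|k_y\|_H/K$. The set $\{|\tilde h|>1/\delta\}$ has $\nu$-measure at most $\delta^2$. By (2), it contributes at most $\delta^2+\delta$ to $\int|\tilde h\ell_y(f)|\,d\nu$. Thus (8) holds.

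Write the resulting profile as $h_k=\chi_k\tilde h$, with $\sum_k|\chi_k|\le1$. Split $h_k\ell_y=\xi_k'+\xi_k''$, where $\xi''_k=\chi_kk_y/K$. Then
$$|\xi'_k(\phi_j)|\le r,\qquad\int|\xi'_k(\phi_j)|^2d\nu\le r^2,\qquad\sum_k\int\|\xi''_k\|_H^2d\nu\le1.$$
Define
$$\Psi_1(u)=\frac1\beta\log\sum_j\sum_{\zeta\in\{\pm1,\pm\mathrm i\}}e^{\sqrt2\beta\operatorname{Re}(\zeta u(\phi_j))/r},\qquad\Psi_2(u)=\frac\delta4+\frac{\|u\|_H^2}\delta.$$
Both dominate $\|\cdot\|_*$. So does the convex function $\Psi(u)=\inf_{u=u'+u''}(\Psi_1(u')+\Psi_2(u''))$.

For real $|Y|\le1$ we have $\mathbb Ee^{Y-\mathbb EY}\le e^{\mathbb EY^2}$. Suppose $\sqrt2\beta\le t_0$. By this bound and concavity of the logarithm, the $\xi'_k$-part of $Z_{t_0}(h_k)$ raises $\Psi_1$ by at most $2\beta/t_0$ in expectation, from any starting point. The $\xi''_k$-part raises $\Psi_2$ by at most $(\delta t_0)^{-1}\int\|\xi_k''\|^2_Hd\nu$. Hence the second expression in (10) is at most
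$$\frac{\log(4n)}\beta+\frac\delta4+\frac{2L\beta}{t_0}+\frac1{\delta t_0}.$$
This is at most $\delta$ for $\beta=4\log(4n)/\delta$ and $t_0=32L\log(4n)/\delta^2$.

The same moment bounds for the Rademacher sums, now with $\beta=\sqrt{t\log(4n)}$, give $R_t(h_k)\le4\sqrt{\log(4n)/t}$. This is at most $\delta/L$ when $t\ge t_0L$. The assumed bound on $m$ implies (9), so Proposition 3.1 applies. ∎

*Proof of Theorem 2.3.* The assumption $K\ge K_r$ says that $\|\ell_y\|_*\le1$. Split $\ell_y=\ell_y'+\ell_y''$ as in (5). Then $h=\bar f$ and $k_y=\bar f(y)\sqrt{K(y)}\,\ell_y''$ satisfy (2) and (3) with $\gamma=1$. Also, $\tilde h=\bar f/\sqrt K$ satisfies (8).

We now use a uniformly smooth potential; uniform convexity was applied to related sampling problems in [16]. Let $\beta=2+\log(n/s)$ and
$$Q(u)=2\inf_{u=u'+u''}\Big(r^{-2}s^{-2/\beta}\big\|(u'(\phi_j))_j\big\|_\beta^2+\|u''\|_H^2\Big).$$
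Each $p\in\mathcal F_r$ has coefficients with $\|c\|_1\le1/r$ and $\|c\|_2\le1/(r\sqrt s)$. Hölder's inequality gives $\|c\|_{\beta/(\beta-1)}\le s^{-1/\beta}/r$, so $\|u\|_*^2\le Q(u)$. Conversely, (5) and $(n/s)^{1/\beta}\le e$ give $Q(u)\lesssim\|u\|_*^2$.

For $\beta\ge2$, one has $\|x+y\|_\beta^2+\|x-y\|_\beta^2\le2\|x\|_\beta^2+2(\beta-1)\|y\|_\beta^2$ [17]. Adding and subtracting splittings shows that $Q(u+v)+Q(u-v)\le2Q(u)+2\beta Q(v)$. Symmetrizing and adding one summand at a time, we obtain
$$\mathbb EQ(u+Z_{t_0}(h_k))-Q(u)\lesssim\frac\beta{t_0}\|h_k\|_{L^2(\nu)}^2,\qquad R_t(h_k)\lesssim\sqrt{\frac\beta t}\,\|h_k\|_{L^2(\nu)}.$$
Take $\Psi=\delta/4+Q/\delta$ and $t_0=C\beta/\delta^2$. Since $\sum_k\|h_k\|_{L^2(\nu)}\le\sqrt L$, both parts of (10) hold when $t\ge t_0L$. The assumed bound on $m$ implies (9). ∎

*Proof of Theorem 2.5(a).* Take $K=N/w$, $\tilde h=h/\sqrt K$, $t_0=1$ and $\Psi=\|\cdot\|_*$. The left side of (4) is $R_1(\tilde h)$, and it is at most $\delta/(4L)$ for small $c_0$.

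Let $E=\{|\tilde h|>1/\delta\}$, so $\nu(E)\le\delta^2$. Restricting to the event that exactly one point lies in $E$ gives
$$R_1(\tilde h)\ge R_1(\tilde h1_E)\ge(1-\delta^2)\int_E|\tilde h\ell_y(f)|\,d\nu.$$
Hence (8) holds. The contraction principle for complex scalars gives $R_1(h_k)\le2R_1(\tilde h)$. Symmetrization gives $\mathbb E\|Z_1(h_k)\|_*\le2R_1(h_k)$. Splitting the sample into at most $2t$ blocks of size at most $N$ gives $R_t(h_k)\le2R_1(h_k)$. So (10) holds, and Proposition 3.1 applies. ∎

### E. Proof of Proposition 2.4

Let $M_1(y)=\max\{1,\sqrt3|y|\}$ and $M=\max_j|\phi_j|=\prod_lM_1(y_l)$. For a probability density $\kappa$ with respect to $dy/2$, bounded above and away from zero, put
$$\Gamma=\max_{\varphi\in\{1,\sqrt3y\}}\int_{-1}^1\varphi^2\log\frac{|\varphi|M_1}\kappa\,\frac{dy}2.$$
Consider $K=e^{Rd}\prod_l\kappa(y_l)$ with $0\le R\ne\Gamma$, and let $\epsilon=|R-\Gamma|/2$. Under the product measure $|\phi_j|^2\rho$, the variable $Y_j=\log(|\phi_j|M/K)$ has variance $O(d)$. Its mean is at most $(\Gamma-R)d$, with equality for some $j$.

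Suppose $R>\Gamma$, and let $E_j=\{Y_j\le-\epsilon d\}$. Chebyshev's inequality gives $\max_j\|\phi_j1_{E_j^c}\|=o(1)$. For $f=p_c\in\mathcal F_r$ of norm one, let $h$ be the normalized conjugate of $\sum_jc_j\phi_j1_{E_j}$, and let $k_y=0$. Uniformly in $f$, we have $\operatorname{Re}\int hf\,d\rho=1-o(1)$ and $|h|M\le o(1)K$. Hence $\int|h\phi_j|^2K^{-1}d\rho\le o(1)\int|h\phi_j|\,d\rho=o(1)$. So $K$ is $(r,\frac12)$-admissible for large $d$.

Suppose $R<\Gamma$. Take $f=\phi_j\in\mathcal F_{2r}$ with maximal mean, and let $E=\{Y_j\ge\epsilon d\}$. Then $\|f1_{E^c}\|=o(1)$. Any pair $(h,k)$ witnessing $(2r,\gamma)$-admissibility satisfies $|h|M\le K+\|k_y\|_H$. On $E$ we have $K/M\le e^{-\epsilon d}|f|$ and $\sqrt K/M\le e^{-\epsilon d/2}$. Therefore
$$\gamma\le\int|hf|\,d\rho\le o(1)+e^{-\epsilon d}+e^{-\epsilon d/2}.$$
For fixed $\gamma$ and large $d$, neither $K$ nor any smaller intensity is $(2r,\gamma)$-admissible.

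By Theorem 2.2, the sample complexity of the product measure has exponential rate $\Gamma$. Direct integration gives the following values, which prove the claims.

| Measure | $\kappa$ | $\Gamma$ | $e^\Gamma$ |
|---|---|---|---|
| Monte Carlo | $1$ | $\log3-\frac23+\frac1{9\sqrt3}$ | $1.6423\ldots$ |
| [1], [2] | $M_1^2/(1+\frac2{3\sqrt3})$ | $\log(1+\frac2{3\sqrt3})-\frac1{9\sqrt3}$ | $1.2988\ldots$ |
| Proposition 2.4 | $(1+3y^2)/2$ | $1+\frac1{\sqrt3}+\log\frac{\sqrt3}2-\frac{2\pi}{3\sqrt3}$ | $1.2514\ldots$ |

∎

## IV. Conclusion

For uniform recovery from independent importance-weighted samples, one convex program identifies a near-optimal measure for every finite dictionary. Linear independence and good conditioning are not needed, so the result covers polynomial bases restricted to irregular domains without orthogonalization. It also covers discrete measures, by taking $\rho$ to be supported on a grid. Monte Carlo sampling is one of the competing schemes. At fixed stability, the resulting measure is therefore never worse than it by more than the losses in Theorem 2.2, which addresses a concern raised in [1, Fig. 2].

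Several questions remain. We do not give a polynomial-time algorithm for the program. The converses do not cover dependent or adaptive sampling, or guarantees for one target at a time. We also do not know whether the second factor $\log(2N/\gamma)$ in Theorem 2.2(a), or the loss of accuracy in Theorem 2.5(b), is necessary.
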